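\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert_1}

\title{Designing Efficient Reverse Auctions\\ against Unknown Cartels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reverse auctions in which a known set of bidders is divided into cartels that share information and money, and the operator does not know the division. We assume that supplies are bounded, that the operator can fall back on a second stage market at finite cost, and that the class of bids is closed under scaling. Goods may be continuous, and bids and constraints may be nonconvex. We show that every such market has an efficient mechanism in which every cartel has a truthful dominant strategy. Each bidder names a representative, and each resulting group receives its Vickrey-Clarke-Groves payment plus a premium. We determine the least possible premium. With it, the mechanism is the cheapest, at every cost profile and every cartel structure, among all deterministic, efficient and individually rational mechanisms that give cartels dominant strategies. The premium is identically zero if and only if the market objective is supermodular. Otherwise it obeys tight bounds, given by the entropy of the cartel's capacities when prices stay in a band, and by a Herfindahl-type index in smooth convex markets. Finally, for deterministic mechanisms and cartels of at most $s$ members, we find the exact worst-case trade-off between the cost ratio $\rho$ and the relative subsidy $\sigma$ to losing cartels. It is $\rho+\sigma=s$.
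\end{abstract}

\section{Introduction}\label{sec:1}

System operators buy energy and reserves through reverse auctions. Suppliers report their costs, and the operator solves a constrained optimization problem to decide who produces what. The resulting allocation is only as good as the reports. The Vickrey-Clarke-Groves (VCG) mechanism \cite{vickrey,clarke,groves} makes a truthful report optimal for any supplier that acts alone. Suppliers often do not act alone. Plants have common owners, and rival firms meet in the same market every day.

Karaca, Sessa, Walton and Kamgarpour \cite{kswk} studied this issue for reverse auctions with continuous goods, nonconvex constraints and second stage costs. They call a mechanism coalition-proof if losing bidders cannot gain by colluding and no bidder can gain from multiple identities. They prove that the VCG mechanism is coalition-proof when the market objective is supermodular. For other markets they turn to core-selecting payments \cite{daymilgrom}, which give up dominant strategies. Coalitions that contain winners are set aside, on the ground that no mechanism can stop all bidders from raising their prices together. The later works \cite{kk1,kk2} keep this restriction. However, withholding by winners is the classical form of market power, and it makes the VCG allocation inefficient even in supermodular markets.

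In this paper we treat all coalitions. A cartel cannot be denied the value of its market power, but one can ask that it collect this value without distorting the allocation. We therefore look for mechanisms in which every cartel has a dominant strategy and these strategies produce the efficient allocation, although the operator does not know who colludes with whom. We determine when such a mechanism exists and how much it must pay.

We now place this question in the literature. If bidders can report only their valuations, immunity to coalitions with side payments is incompatible with efficiency \cite{greenlaffont} and leaves very few mechanisms \cite{schummer,goldberghartline}. Chen and Micali \cite{chenmicali} escaped this obstacle in multi-unit auctions by letting bidders also report their coalitions, with fines for inconsistent reports. Deckelbaum and Micali \cite{dm} formulated the solution concept for arbitrary message spaces, removed the fines in multi-unit auctions, and proved an impossibility for unrestricted combinatorial auctions. We adopt the solution concept of these two papers, and our two ways of declaring a cartel follow their ideas. To our knowledge, neither the boundary between their positive and negative results nor the least payments have been determined.

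A second line of work concerns a bidder that splits itself into several identities. Substitutes conditions make splitting unprofitable under the VCG mechanism \cite{yokoo,ausubelmilgrom}. Without them, immunity to splitting conflicts with efficiency in combinatorial and path auctions \cite{yokoo,du}. Our existence result differs in that the set of bidders is fixed and a losing group may be paid. Iwasaki et al.\ \cite{iwasaki} deter splitting by penalties, using a reserve cost above which nothing is bought. Other approaches to collusion rely on a prior distribution \cite{chekim} or on predictions of who colludes \cite{kudva}. We use neither.

Our results hold under two standing assumptions stated in Section~\ref{sec:2}. In essence, they require a fallback of finite cost and a class of bids closed under scaling. All mechanisms are deterministic. First, every such market has an efficient and individually rational mechanism with truthful dominant strategies for all cartels (Theorem~\ref{thm:exist}). It pays bidders outside the cartels exactly their VCG payments. Second, this mechanism is optimal in each instance: no mechanism with these properties, whatever its messages, leaves any cartel less utility at any cost profile (Theorem~\ref{thm:least}). Third, the premium over the VCG payments of the merged cartels is identically zero exactly when the objective is supermodular (Theorem~\ref{thm:super}). For forward combinatorial auctions with at least four bidders and scale-invariant domains containing the additive valuations, the same argument places the boundary of existence at gross substitutes (Corollary~\ref{cor:forward}). Fourth, we give tight bounds on the premium in general markets, under a price band, and in smooth convex markets (Theorem~\ref{thm:size}). Finally, we find the exact worst-case trade-off between inefficiency and subsidies to losing cartels (Theorem~\ref{thm:frontier}).

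Section~\ref{sec:2} sets up the model. Section~\ref{sec:3} treats efficient mechanisms, and Section~\ref{sec:4} treats mechanisms with limited subsidies. Section~\ref{sec:5} works through two small electricity markets. All proofs are in the appendices.

\section{Mechanism Framework}\label{sec:2}

We use the market model of \cite{kswk}. There is an operator, a set of bidders $L=\{1,\dots,n\}$, and $t$ types of goods. Bidder $l$ can supply any vector in a compact set $X_l\subset\R^t_+$ with $0\in X_l$. We write $X_K=\prod_{l\in K}X_l$ and $X=X_L$. The operator has further variables $y$, a second stage cost $d$ and constraints $g$. These matter only through
\[
\Phi(x)=\inf_y\{d(x,y)\mid g(x,y)\le 0\},\qquad x\in X,
\]
which is $+\infty$ if $x$ is infeasible. The private cost $c_l$ and the bid $b_l$ of bidder $l$ belong to a known class $\D_l$.

\begin{assumption}\label{as:1}
The function $\Phi$ is nonnegative and lower semicontinuous, and $\Phi(0)<\infty$.
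\end{assumption}

\begin{assumption}\label{as:2}
Each $\D_l$ consists of lower semicontinuous functions $X_l\to\R_+$ that vanish at $0$. It is closed under multiplication by nonnegative scalars, and it contains a function $e_l$ that is positive on $X_l\setminus\{0\}$.
\end{assumption}

The condition $\Phi(0)<\infty$ says that the operator can do without the bidders, for instance by buying in the second stage or by shedding load. Otherwise the cartel of all bidders could demand any price. Assumption~\ref{as:2} covers linear bids, convex bids, step bids and bids with start-up costs. From now on, a \emph{market} is one that satisfies both assumptions.

We denote a bid profile by $\B=\{b_l\}_{l\in L}$ and a cost profile by $\C=\{c_l\}_{l\in L}$. The restrictions of $\B$ to $K$ and to $L\setminus K$ are $\B_K$ and $\B_{-K}$. We write $\D_K=\prod_{l\in K}\D_l$ and $b_K(x)=\sum_{l\in K}b_l(x_l)$, and $0_K$ denotes zero bids. The market objective is
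\begin{equation}\label{eq:J}
J(\B_S)=\min_{x\in X}\ b_S(x)+\Phi(x)\quad\text{s.t.}\quad x_l=0\ \text{ for } l\notin S .
\end{equation}
The minimum is attained and lies in $[0,\Phi(0)]$. It is nonincreasing in $S$ and nondecreasing in the bids. For $S=L$ we fix a minimizer $x^*(\B)$. As in \cite{kswk}, $J$ is \emph{supermodular} if
\[
J(\B_{S})+J(\B_{R})\le J(\B_{S\cup R})+J(\B_{S\cap R})\qquad\text{for all } S,R\subseteq L \text{ and all } \B\in\D_L .
\]

\subsection{The VCG mechanism under collusion}

The VCG mechanism allocates $x=x^*(\B)$ and pays bidder $l$ the amount $b_l(x_l)+J(\B_{-l})-J(\B)$. The next example is a supermodular market, so the mechanism is coalition-proof in the sense of \cite{kswk}. Two winners can still manipulate it.

\begin{example}[Withholding]\label{ex:1}
The operator needs $800$ MW. Bidders $1$, $2$ and $3$ can each supply up to $400$ MW. Their costs are linear and equal $\$100$, $\$100$ and $\$300$ at full output. The second stage market charges $\$600$ per $400$ MW. With truthful bids, bidders $1$ and $2$ win and are paid $\$300$ each, so together they earn $\$400$. Now let bidder $2$ bid above the second stage price. Bidders $1$ and $3$ win and are paid $\$600$ each. The pair $\{1,2\}$ earns $\$500$, while the production cost and the operator's expense both double.
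\end{example}

\subsection{Collusion-resilient mechanisms}

A \emph{mechanism} gives each bidder an arbitrary set of messages. It maps each message profile to a feasible allocation $x$ and to payments $p_l\in\R$. A \emph{cartel structure} is a partition $\Pi$ of $L$, and its blocks are the \emph{cartels}. An independent bidder is a cartel of size one. A cartel $K$ knows $\C_K$, chooses the messages of its members, and has utility $\sum_{l\in K}p_l-c_K(x)$. Neither the operator nor $K$ needs to know how the other bidders are divided.

\begin{definition}[after \cite{chenmicali,dm}]\label{def:cr}
A mechanism is \emph{collusion-resilient} if it comes with a joint message $\mu_K(\C_K)$, for every nonempty $K\subseteq L$ and every $\C_K\in\D_K$, that maximizes the utility of $K$ against all messages of $L\setminus K$.
\end{definition}

The \emph{outcome} at $(\Pi,\C)$ is the one obtained when each $K\in\Pi$ sends $\mu_K(\C_K)$. Let $U_K(\Pi,\C)$ be the utility of $K$ in this outcome. The mechanism is \emph{individually rational} if $U_K(\Pi,\C)\ge0$ always. It is \emph{efficient} if the true cost $c_L(x)+\Phi(x)$ of every outcome equals $J(\C)$. The operator's \emph{expense} is
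\begin{equation}\label{eq:expense}
\sum_{l\in L}p_l+\Phi(x)=c_L(x)+\Phi(x)+\sum_{K\in\Pi}U_K(\Pi,\C).
\end{equation}

Collusion resilience does not say that forming a cartel is unprofitable. In Example~\ref{ex:1}, no efficient mechanism with dominant strategies can achieve that. It says that a cartel, once formed, has nothing to gain from any further manipulation.

\section{Ensuring Efficient Outcomes under Arbitrary Cartels}\label{sec:3}

It is natural to let bidders declare their cartels and to treat each declared group as one VCG bidder. A group then has no reason to misreport its costs, but it may prefer to appear as several groups. For disjoint nonempty $P,Q\subseteq L$, the gain of $P\cup Q$ from appearing as $P$ and $Q$ is
\begin{equation}\label{eq:delta}
\delta(P,Q;\B)=J(\B_{-P})+J(\B_{-Q})-J(\B)-J(\B_{-(P\cup Q)}).
\end{equation}
We offset this gain by a premium. The premium must not depend on the group's own bids, and it must also cover the premiums that the parts would receive.

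\begin{definition}
A \emph{premium schedule} $\pi$ assigns a number $\pi_K(\B_{-K})\in\R_+$ to each nonempty $K\subseteq L$ and each $\B_{-K}$. It is \emph{admissible} if, for all $\B$ and all disjoint nonempty $P,Q$,
\begin{equation}\label{eq:adm}
\pi_{P\cup Q}(\B_{-(P\cup Q)})\ \ge\ \pi_P(\B_{-P})+\pi_Q(\B_{-Q})+\delta(P,Q;\B).
\end{equation}
The \emph{least premium} $\pi^*$ is zero for single bidders, and for $|K|\ge2$ it is
\begin{equation}\label{eq:pistar}
\pi^*_K(\B_{-K})=\sup_{\B_K\in\D_K}\ \max_{K=P\sqcup Q}\ \big[\pi^*_P(\B_{-P})+\pi^*_Q(\B_{-Q})+\delta(P,Q;\B)\big],
\end{equation}
where the maximum runs over the splits of $K$ into two nonempty parts.
\end{definition}

Let $\Delta_K(\B_{-K})=J(\B_{-K})-J(0_K,\B_{-K})$. This is what the operator would save if $K$ supplied for free.

\begin{lemma}\label{lem:premium}
In every market the following hold.
\begin{itemize}
\item[(i)] $\pi^*_K(\B_{-K})\ge\pi^*_P(\B_{-P})\ge0$ for all $\B$ and all nonempty $P\subseteq K$.
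\item[(ii)] The schedules $\pi^*_K$ and $(|K|-1)\Delta_K$ are admissible, and $\pi^*\le\pi$ for every admissible $\pi$.
\end{itemize}
\end{lemma}

Appendix~\ref{app:A} contains the proof. The supremum in \eqref{eq:pistar} is finite because costs cannot fall below zero. This is where reverse auctions differ from forward auctions with unbounded values.

\subsection{The representative mechanism}

Fix an admissible schedule $\pi$. In the \emph{representative mechanism}, each bidder submits a bid $b_l\in\D_l$ and names one bidder, possibly itself. A bidder that names itself is a \emph{representative}. Its \emph{group} consists of all bidders from which it is reached by following the names. Bidders that reach no representative belong to no group. The mechanism allocates $x=x^*(\B)$ and pays every bidder $b_l(x_l)$. In addition, it pays the representative of each group $G$ the rent
\begin{equation}\label{eq:rent}
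r_G(\B)=J(\B_{-G})-J(\B)+\pi_G(\B_{-G}).
\end{equation}
All payments are nonnegative, and there are no fines.

\begin{theorem}\label{thm:exist}
In every market and for every admissible schedule $\pi$, the representative mechanism has the following properties.
\begin{itemize}
\item[(i)] For every cartel, it is dominant that all members bid their true costs and name the member with the lowest index.
\item[(ii)] With these strategies the mechanism is efficient and individually rational, and
\[U_K(\Pi,\C)=J(\C_{-K})-J(\C)+\pi_K(\C_{-K}).\]
\item[(iii)] The allocation remains efficient if the cartels use any other dominant strategies.
\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{app:B}. Under either schedule of Lemma~\ref{lem:premium}, an independent bidder receives the allocation and the payment of the truthful VCG outcome, however the others collude. The schedule $(|K|-1)\Delta_K$ requires solving \eqref{eq:J} once for the allocation and at most twice for each group.

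Our main result is that the choice $\pi=\pi^*$ cannot be improved in any instance.

\begin{theorem}\label{thm:least}
In every market, every efficient, individually rational and collusion-resilient mechanism satisfies
\[
U_K(\Pi,\C)\ \ge\ J(\C_{-K})-J(\C)+\pi^*_K(\C_{-K})\qquad\text{for all }\Pi,\ \C\text{ and }K\in\Pi .
\]
Hence, among these mechanisms, the representative mechanism with the schedule $\pi^*$ minimizes the operator's expense at every $(\Pi,\C)$ simultaneously.
\end{theorem}

The proof is in Appendix~\ref{app:C}. The term $J(\C_{-K})-J(\C)$ would be owed to the cartel even if the operator knew $\Pi$. The premium $\pi^*$ is therefore exactly the price of not knowing who colludes.

\subsection{Markets that need no premium}

In \cite{kswk}, supermodularity protects the VCG mechanism against losing bidders and shills. The same condition turns out to decide whether all cartels can be handled without a premium.

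\begin{theorem}\label{thm:super}
For every market, the following are equivalent. In (c), (d) and (e), the mechanism is required to be efficient, individually rational and collusion-resilient.
\begin{itemize}
\item[(a)] The objective $J$ is supermodular.
\item[(b)] The least premium $\pi^*$ is identically zero.
\item[(c)] Some mechanism has all its outcomes in the core of the game between the operator and the cartels. That is, $\sum_{K\in\Pi'}U_K(\Pi,\C)\le J(\C_{-S})-J(\C)$ for every $\Pi'\subseteq\Pi$ with union $S$.
\item[(d)] Some mechanism never has an outcome with expense above the fallback cost $\Phi(0)$.
\end{itemize}
If $x=0$ is the only optimal allocation for some cost profile, these are also equivalent to:
\begin{itemize}
\item[(e)] In all outcomes of some mechanism, a cartel that supplies nothing has total payment zero.
\end{itemize}
\end{theorem}

See Appendix~\ref{app:D} for the proof. In forward auctions the dichotomy is sharper, because the premium of the cartel of all bidders is either zero or infinite. Consider the sale of finitely many items to $n$ bidders, with the definitions of Section~\ref{sec:2} applied to costs $c_l=-v_l$.

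\begin{corollary}\label{cor:forward}
Let $\mathcal V$ be a nonempty class of monotone valuations with $v(\emptyset)=0$ that is closed under multiplication by nonnegative scalars. An efficient, individually rational and collusion-resilient mechanism for $\mathcal V$ exists, with arbitrary subsidies and fines allowed, if and only if the optimal welfare is a submodular function of the set of bidders for every profile in $\mathcal V^n$. If $n\ge4$ and $\mathcal V$ contains all additive valuations, this holds if and only if every valuation in $\mathcal V$ satisfies gross substitutes.
\end{corollary}

For such domains, this locates the boundary between the positive and the negative result of \cite{dm}. The proof is also in Appendix~\ref{app:D}.

\subsection{The size of the premium in other markets}

Meshed networks and start-up costs generally destroy supermodularity \cite{kswk}, so we need to know how large $\pi^*$ can be. Fix a cartel $K$ and bids $\B_{-K}$. The cartel faces the residual cost
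\[
V(x_K)=\min_{x_{-K}\in X_{L\setminus K}}\ b_{L\setminus K}(x)+\Phi(x),\qquad x_K\in X_K .
\]
Let $q_l>0$ be a capacity with $\norm{x_l}\le q_l$ on $X_l$, and write $q_K=\sum_{l\in K}q_l$. We call the cartel's problem \emph{convex} if $V$ is convex and, for each $l\in K$, the set $X_l$ and all functions in $\D_l$ are convex.

\begin{theorem}\label{thm:size}
The least premium $\pi^*_K=\pi^*_K(\B_{-K})$ satisfies the following bounds.
\begin{itemize}
\item[(i)] In every market, $\pi^*_K\le(|K|-1)\Delta_K(\B_{-K})$.
\item[(ii)] Suppose that $V$ is finite and that, for some vector $\lambda$, the function $V(x_K)+\lambda^\top x_K$ is $\frac\Gamma2$-Lipschitz in the $1$-norm. Then
\[
\pi^*_K\le\frac\Gamma2\sum_{l\in K}q_l\log_2\frac{q_K}{q_l}.
\]
\item[(iii)] Suppose that the cartel's problem is convex, that $V$ is finite, and that $V(z)+V(z')-2V(\frac{z+z'}2)\le\frac\Lambda4\norm{z-z'}^2$ for all $z,z'\in X_K$. Then
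\[
\pi^*_K\le\frac\Lambda2\Big(q_K^2-\sum_{l\in K}q_l^2\Big).
\]
\item[(iv)] If the cartel's problem is convex and $V$ depends only on the total supply $\norm{x_K}$, then $\pi^*_K=0$.
\end{itemize}
The first three bounds are attained by markets with linear bids: (i) for every $|K|$, (ii) for equal capacities whenever $|K|$ is a power of two, and (iii) for all capacities.
\end{theorem}

We give the proof in Appendix~\ref{app:E}. Part (ii) describes a market in which each marginal price stays in a band of width $\Gamma$, and it allows nonconvex bids. Its bound is $\Gamma q_K/2$ times the entropy of the capacity shares within the cartel. In part (iii), $\Lambda$ bounds the change in any price caused by one unit of supply. That bound is proportional to the increase in the Herfindahl--Hirschman index of capacities caused by merging $K$, so it is of second order in the cartel's capacity. Part (iv) covers a cartel at a single bus of any DC power network with convex bids and convex second stage cost.

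We do not claim that $\pi^*$ is easy to compute. However, if the hypothesis of (ii) or (iii) holds for $K=L$, the proof shows that the corresponding bound is itself an admissible schedule. It can then be used in \eqref{eq:rent} without any further optimization.

\section{Trading Efficiency for Lower Subsidies}\label{sec:4}

Outside supermodular markets, efficiency can force the operator to pay cartels that supply nothing. An operator may wish to limit such subsidies. We now determine what this costs in the worst case.

\begin{definition}
Let $\rho\ge1$ and $\sigma\ge0$. A collusion-resilient mechanism has the \emph{guarantee $(\rho,\sigma)$ for size $s$} if the following holds whenever all cartels in $\Pi$ have at most $s$ members. For every $\C$, the true cost of the outcome is at most $\rho J(\C)$, and every cartel $K$ with $x_K=0$ is paid at most $\sigma J(\C_{-K})$ in total.
\end{definition}

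The idea is to replace part of the cash premium by a bidding credit, as in the weighted VCG mechanisms of \cite{roberts}. A credit would tempt outsiders to join a large group, so naming a representative no longer suffices. We use instead a fee, which is a variant of the fines in \cite{chenmicali}.

In the \emph{size-weighted mechanism} with parameter $\rho\ge1$, each bidder submits a bid and names any set of other bidders. It pays a fee of $n\Phi(0)$ to each bidder that it names. Two bidders are linked if they name each other, and the groups are the connected components. A group $G$ has the weight $w_G=\min\{|G|,\rho\}$. Let $\hat\B$ be the profile in which each bid is divided by the weight of its group. The mechanism allocates $x=x^*(\hat\B)$ and pays each group
\begin{equation}\label{eq:weighted}
b_G(x)+w_G\big[J(\hat\B_{-G})-J(\hat\B)\big]+(|G|-w_G)\,\Delta_G(\hat\B_{-G}),
\end{equation}
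divided equally among its members. When all cartels declare themselves truthfully, each bidder's fees cancel.

\begin{theorem}\label{thm:frontier}
\leavevmode
\begin{itemize}
\item[(i)] In every market and for every $\rho\ge1$, the size-weighted mechanism is collusion-resilient and individually rational. It is dominant for the members of a cartel to bid truthfully and to name exactly each other. For every $s$, the mechanism has the guarantee $(\min\{\rho,s\},\,\max\{s-\rho,0\})$ for size $s$.
\item[(ii)] For every $s$, there is a market with $2s$ bidders, indivisible supplies and linear bids in which every individually rational and collusion-resilient mechanism with a guarantee $(\rho,\sigma)$ for size $s$ satisfies $\rho+\sigma\ge s$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:F} contains the proof. The lower bound uses determinism and indivisibility. We do not claim it for randomized mechanisms or for convex markets.

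With $\rho=n$, each group's bids are simply divided by its size. This mechanism pays nothing to losing cartels and coincides with the VCG mechanism when nobody colludes. Its cost ratio is at most the size of the largest cartel, which need not be known in advance.

This case also bears on a question of Iwasaki et al.\ \cite{iwasaki}. They ask whether a mechanism for hiring a team can be immune to the splitting of an owner's elements among several identifiers and still always buy a feasible set at finite cost. In their model no owner can claim the elements of another, so no fees are needed. Step~2 of our proof then needs only that the market stay feasible without any one owner. Hence the answer is positive on every fixed set system in which no owner is indispensable. We do not address their second manipulation, in which an owner invents new elements.

Table~\ref{tab:compare} summarizes the mechanisms.

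\begin{table}[ht]
\centering
\caption{Properties over all markets ($\star$: holds if $J$ is supermodular)}\label{tab:compare}
\smallskip
\begin{tabular}{|l||c|c|c|}
\hline
Property & VCG & Representative, $\pi^*$ & Size-weighted, $\rho=n$\\
\hline
Truthful for single bidders & Yes & Yes & Yes\\
Truthful for all cartels & No & Yes & Yes\\
Efficient under cartels & No & Yes & Within factor $s$\\
Losing cartels are unpaid & Yes & $\star$ & Yes\\
\hline
\end{tabular}
\end{table}

\section{Numerical Examples}\label{sec:5}

\subsection{Single-node market}

The market of Example~\ref{ex:1} needs no premium, by Theorem~\ref{thm:size}(iv). For $K=\{1,2\}$ we have $J(\C)=200$ and $J(\C_{-K})=900$. The representative mechanism dispatches both members and pays them $\$900$ in total. Compared with withholding under the VCG mechanism, the production cost falls from $\$400$ to $\$200$ and the operator's expense falls from $\$1200$ to $\$900$. The cartel's utility rises from $\$500$ to $\$700$.

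\subsection{Four-node network}

Consider the four-node DC network of \cite[Section~5.1]{kswk}. The costs are $c_1(x)=c_2(x)=0.1x^2+12x$ and $c_3(x)=0.1x^2+5x$. The line limits force $x_1=x_2=z$ and $x_3=20-2z$ with $z\in[0,10]$. To meet Assumption~\ref{as:1}, we let the operator buy the entire demand elsewhere for $\$1000$. Let $K=\{1,2\}$ be a cartel, and let bidder $3$ be independent.

Removing either member of $K$ forces $z=0$, at cost $140$. Hence $\delta(\{1\},\{2\};\B)=140-J(\B)$, and zero bids give $\pi^*_K=140$. The size-weighted mechanism with $\rho=2$ minimizes $c_1(z)+c_3(20-2z)=0.5z^2-6z+140$. It selects $z=6$, with value $122$. The cartel earns $2(140-122)=36$, and bidder $3$ earns $130-122=8$. Table~\ref{tab:net} lists the outcomes. In this network the two members are perfect complements, and exact efficiency is expensive. By Theorem~\ref{thm:least}, no individually rational and collusion-resilient mechanism that is always efficient can spend less than $\$400$ here.

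\begin{table}[ht]
\centering
\caption{Outcomes in the four-node network (MWh, \$)}\label{tab:net}
\smallskip
\begin{tabular}{|l||c|c|c|c|}
\hline
Mechanism & $z$ & True cost & Utility of $\{1,2\}$ & Expense\\
\hline
VCG, no collusion & 0 & 140 & 0 & 260\\
VCG, zero bids by $\{1,2\}$ as in \cite{kswk} & 10 & 260 & 20 & 280\\
Representative, $\pi^*$ & 0 & 140 & 140 & 400\\
Size-weighted, $\rho=2$ & 6 & 197.6 & 36 & 241.6\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:6}

In reverse auctions with a finite fallback and scale-invariant bid classes, unknown cartels need not cause any inefficiency. We found the cheapest mechanism that achieves this in dominant strategies. Not knowing the cartels costs the operator nothing exactly when the market objective is supermodular. For the other markets we bounded this cost tightly, and we determined the worst-case rate at which subsidies can be exchanged for inefficiency.

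The mechanisms assume that cartels are disjoint, that they are not penalized for declaring themselves, and that the operator can verify the set of bidders. Overlapping ownership is a natural next step. The complexity of computing $\pi^*$, and the trade-off of Theorem~\ref{thm:frontier} for randomized mechanisms, also remain open.

\appendix

\section{Proof of Lemma~\ref{lem:premium}}\label{app:A}

We first show that very high bids have the same effect as absence. Let $\E=\{e_l\}_{l\in L}$ be the profile from Assumption~\ref{as:2}.

\begin{lemma}\label{lem:exit}
For disjoint $A,S\subseteq L$ and any $\B_S$, we have $J(k\E_A,\B_S)\to J(\B_S)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
The values $J(k\E_A,\B_S)$ are nondecreasing in $k$ and at most $J(\B_S)$. Let $x^k$ be a minimizer, and let $x$ be the limit of a convergent subsequence. Since $k\,e_A(x^k)\le J(\B_S)$, lower semicontinuity gives $e_A(x)=0$, so $x_A=0$. Thus $x$ is supported on $S$. Lower semicontinuity now gives $J(\B_S)\le b_S(x)+\Phi(x)\le\lim_kJ(k\E_A,\B_S)$.
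\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:premium}]
(i) We use induction on $|K|$, allowing the value $+\infty$ for now. Single bidders are immediate. Let $K=P\sqcup Q$, fix $\B_{-P}$, and take $\B_P=k\E_P$. By Lemma~\ref{lem:exit}, $J(\B)\to J(\B_{-P})$ and $J(\B_{-Q})\to J(\B_{-K})$, so $\delta(P,Q;\B)\to0$. The term $\pi^*_P(\B_{-P})$ does not depend on $k$, and $\pi^*_Q\ge0$ by induction. Hence \eqref{eq:pistar} gives $\pi^*_K(\B_{-K})\ge\pi^*_P(\B_{-P})\ge0$.

(ii) Let $K=P\sqcup Q$. The values $J(\B)$, $J(\B_{-P})$, $J(\B_{-Q})$, $J(0_P,\B_{-P})$ and $J(0_Q,\B_{-Q})$ all lie in the interval $[J(0_K,\B_{-K}),J(\B_{-K})]$, which has length $\Delta_K$. Therefore $\Delta_P\le\Delta_K$, $\Delta_Q\le\Delta_K$, and $\delta(P,Q;\B)\le J(\B_{-P})-J(\B)\le\Delta_K$. It follows that
\[
(|P|-1)\Delta_P+(|Q|-1)\Delta_Q+\delta(P,Q;\B)\le(|K|-1)\Delta_K ,
\]
so this schedule is admissible. Comparing \eqref{eq:adm} with \eqref{eq:pistar}, induction on $|K|$ gives $\pi^*\le\pi$ for every admissible $\pi$. In particular $\pi^*$ is finite. It is nonnegative by (i) and satisfies \eqref{eq:adm} by definition.
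\end{proof}

\section{Proof of Theorem~\ref{thm:exist}}\label{app:B}

We need a version of Holmstr\"om's envelope argument \cite{holmstrom}. It uses only that the bid classes are closed under scaling.

\begin{lemma}\label{lem:env}
Let $S\subseteq L$, $f_1,f_2:\D_S\to\R$ and $z:\D_S\to X$. Suppose that, for $i=1,2$ and all $\B_S,\B'_S\in\D_S$,
\begin{equation}\label{eq:env}
f_i(\B'_S)\le f_i(\B_S)+b'_S(z(\B_S))-b_S(z(\B_S)).
\end{equation}
Then $f_1-f_2$ is constant.
\end{lemma}

\begin{proof}
Fix $\B_S$ and put $a(\theta)=b_S(z(\theta\B_S))$ for $\theta\in[0,1]$. For $\theta<\theta'$, applying \eqref{eq:env} in both directions gives
\[
(\theta'-\theta)\,a(\theta')\le f_i(\theta'\B_S)-f_i(\theta\B_S)\le(\theta'-\theta)\,a(\theta).
\]
So $f_1-f_2$ changes by at most $(\theta'-\theta)(a(\theta)-a(\theta'))$ in absolute value between these two points. Summing over a uniform grid with $N$ steps, its values at $\B_S$ and at $0_S$ differ by at most $(a(0)-a(1))/N$. Let $N\to\infty$.
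\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The rents \eqref{eq:rent} are nonnegative, and \eqref{eq:adm} is equivalent to
\begin{equation}\label{eq:superadd}
r_P(\B)+r_Q(\B)\le r_{P\cup Q}(\B).
\end{equation}
Hence the rents of any disjoint subsets of a set $G$ sum to at most $r_G(\B)$.

(i) Fix a cartel $K$ and the messages of the other bidders. Let $O$ be the set of bidders outside $K$ whose chain of names enters $K$. Until it first enters $K$, such a chain uses only names given by outsiders. Thus $O$ does not depend on the messages of $K$. Put $G=K\cup O$ and $H=J(\B_{-G})+\pi_G(\B_{-G})$. The number $H$ does not depend on the messages of $K$ either.

Let $K$ send arbitrary messages, and let $x=x^*(\B)$. The groups whose representatives lie in $K$ are disjoint subsets of $G$. So the utility of $K$ is at most
\begin{align}
r_G(\B)+b_K(x)-c_K(x)&=H-\big[c_K(x)+b_{L\setminus K}(x)+\Phi(x)\big]\notag\\
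&\le H-J(\C_K,\B_{-K}).\label{eq:chain}
\end{align}
Under the stated strategy, $K$ contains exactly one representative, and its group is $G$. The utility is then $r_G(\C_K,\B_{-K})=H-J(\C_K,\B_{-K})$, which meets the upper bound.

(ii) With these strategies the bids are $\C$ and the groups are the cartels. The allocation is $x^*(\C)$, and $U_K=r_K(\C)\ge0$.

(iii) Let each $K\in\Pi$ use some dominant strategy, with bids $\B_K$. Such a strategy attains equality in \eqref{eq:chain} against all messages of the others. Hence, for every $\B'_{-K}$, the allocation $x^*(\B_K,\B'_{-K})$ is optimal both for $(\B_K,\B'_{-K})$ and for $(\C_K,\B'_{-K})$. Lemma~\ref{lem:env} with $S=L\setminus K$ then shows that $J(\B_K,\cdot)-J(\C_K,\cdot)$ is a constant $\kappa_K$. Replacing bids by costs one cartel at a time gives $J(\B)=J(\C)+\sum_K\kappa_K$. The allocation $x=x^*(\B)$ is optimal both for $\B$ and for $(\C_K,\B_{-K})$, so $\kappa_K=b_K(x)-c_K(x)$. Therefore $c_L(x)+\Phi(x)=J(\B)-\sum_K\kappa_K=J(\C)$.
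\end{proof}

\section{Proof of Theorem~\ref{thm:least}}\label{app:C}

\begin{proof}
Fix $\Pi$, a cartel $K\in\Pi$ and the costs $\C_{-K}$. This fixes the messages of all bidders outside $K$. Let $z(\C_K)$ be the allocation of the outcome, and put $f_1(\C_K)=-U_K(\Pi,\C)$ and $f_2(\C_K)=J(\C)$. The function $f_1$ satisfies \eqref{eq:env} because a cartel with costs $\C'_K$ may send $\mu_K(\C_K)$. The function $f_2$ satisfies \eqref{eq:env} because $z(\C_K)$ is optimal for $\C$. By Lemma~\ref{lem:env}, there is a number $\eta$ such that
\begin{equation}\label{eq:eta}
U_K(\Pi,\C)=J(\C_{-K})-J(\C)+\eta\qquad\text{for all }\C_K\in\D_K .
\end{equation}
We prove $\eta\ge\pi^*_K(\C_{-K})$ by induction on $|K|$, for all $\Pi$ and $\C_{-K}$ at once.

Take $\C_K=k\E_K$ and let $k\to\infty$. Individual rationality and Lemma~\ref{lem:exit} give $\eta\ge0$. This settles the case $|K|=1$.

Now let $K=P\sqcup Q$, and let $\C_K\in\D_K$ be arbitrary. Let $\Pi'$ be obtained from $\Pi$ by splitting $K$ into $P$ and $Q$. The other cartels send the same messages under $\Pi$ and $\Pi'$. So $K$ can produce the outcome at $(\Pi',\C)$ by sending $\mu_P(\C_P)$ and $\mu_Q(\C_Q)$. By dominance and the induction hypothesis,
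\begin{align*}
J(\C_{-K})-J(\C)+\eta&\ge U_P(\Pi',\C)+U_Q(\Pi',\C)\\
&\ge J(\C_{-P})+J(\C_{-Q})-2J(\C)+\pi^*_P(\C_{-P})+\pi^*_Q(\C_{-Q}).
\end{align*}
That is, $\eta\ge\pi^*_P(\C_{-P})+\pi^*_Q(\C_{-Q})+\delta(P,Q;\C)$. Since $\eta$ depends neither on $\C_K$ nor on the split, we obtain $\eta\ge\pi^*_K(\C_{-K})$.

The statement on the expense follows from \eqref{eq:expense} and Theorem~\ref{thm:exist}(ii).
\end{proof}

\section{Proofs of Theorem~\ref{thm:super} and Corollary~\ref{cor:forward}}\label{app:D}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
(a)$\Rightarrow$(b). Supermodularity applied to $L\setminus P$ and $L\setminus Q$ gives $\delta(P,Q;\B)\le0$. So the zero schedule is admissible, and $\pi^*=0$ by Lemma~\ref{lem:premium}.

(b)$\Rightarrow$(a). For all $i\ne j$ and all $\B$, we have $\delta(\{i\},\{j\};\B)\le\pi^*_{\{i,j\}}=0$. Let $S\supseteq\{i,j\}$, and replace the bids outside $S$ by $k\E_{-S}$. As $k\to\infty$, Lemma~\ref{lem:exit} gives
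\[
J(\B_{S\setminus\{i\}})+J(\B_{S\setminus\{j\}})\le J(\B_S)+J(\B_{S\setminus\{i,j\}}).
\]
These inequalities are the usual local characterization of supermodularity.

(b)$\Rightarrow$(c). Use the representative mechanism with $\pi=0$. The core inequalities follow from \eqref{eq:superadd}.

(c)$\Rightarrow$(d). Take $\Pi'=\Pi$ and use \eqref{eq:expense} together with $J(\C_{-L})=\Phi(0)$.

(d)$\Rightarrow$(b). For $\Pi=\{L\}$, Theorem~\ref{thm:least} and \eqref{eq:expense} show that the expense is at least $\Phi(0)+\pi^*_L$. Hence $\pi^*_L=0$, and Lemma~\ref{lem:premium}(i) gives (b).

(b)$\Rightarrow$(e). Use the representative mechanism with $\pi=0$. If $x_K=0$, then $J(\C_{-K})=J(\C)$, so $K$ is paid nothing.

(e)$\Rightarrow$(b). Take $\Pi=\{L\}$ and a cost profile for which only $x=0$ is optimal. Theorem~\ref{thm:least} gives $0=U_L\ge\pi^*_L$, and Lemma~\ref{lem:premium}(i) applies again.
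\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forward}]
Let $X_l=\{0,1\}^t$, where $t$ is the number of items. Let $\Phi(x)=0$ if no item is assigned twice, and $\Phi(x)=\infty$ otherwise. With $b_l=-v_l$, the function $-J$ is the optimal welfare. A bidder with the zero valuation does not affect it, so Lemma~\ref{lem:exit} holds with $\E=0$. Apart from that lemma, the proofs of Lemma~\ref{lem:premium}(i), Lemma~\ref{lem:env} and Theorems~\ref{thm:exist} and~\ref{thm:least} do not use the sign of the bids. They remain valid, with $\pi^*$ taking values in $[0,\infty]$.

If the welfare is always submodular, the zero schedule is admissible, and Theorem~\ref{thm:exist} provides a mechanism. Otherwise, the local inequality above fails for some $S$, $i$ and $j$. Setting the valuations outside $S$ to zero gives a profile with $\delta(\{i\},\{j\};\B)>0$. Here $J$ is positively homogeneous in the bids. By Lemma~\ref{lem:premium}(i),
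\[
\pi^*_L\ge\pi^*_{\{i,j\}}(k\B_{-\{i,j\}})\ge k\,\delta(\{i\},\{j\};\B)\qquad\text{for all }k>0 .
\]
So $\pi^*_L=\infty$, and Theorem~\ref{thm:least} excludes every mechanism.

The last sentence of the corollary follows from a theorem of Ausubel and Milgrom \cite{ausubelmilgrom}. It states that, with at least four bidders and a class of valuations containing the additive ones, the welfare is submodular in the bidders for all profiles if and only if all valuations in the class satisfy gross substitutes.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}\label{app:E}

\begin{proof}
Part (i) is contained in Lemma~\ref{lem:premium}(ii). For the other parts, $\B_{-K}$ stays fixed. Let $\B_K\in\D_K$ and $R=P\sqcup Q\subseteq K$, and define
\[
V_R(x_R)=\min_{x_{K\setminus R}\in X_{K\setminus R}}\ V(x_K)+b_{K\setminus R}(x).
\]
Let $x=x^*(\B)$. Then $J(\B)=b_R(x)+V_R(x_P,x_Q)$ and $J(\B_{-R})=V_R(0,0)$. Moreover, $J(\B_{-Q})\le b_P(x)+V_R(x_P,0)$ and $J(\B_{-P})\le b_Q(x)+V_R(0,x_Q)$. Hence
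\begin{equation}\label{eq:mixed}
\delta(P,Q;\B)\le V_R(x_P,0)+V_R(0,x_Q)-V_R(x_P,x_Q)-V_R(0,0).
\end{equation}
Put $\alpha=\norm{x_P}\le q_P$ and $\beta=\norm{x_Q}\le q_Q$. If either is zero, so is the right side of \eqref{eq:mixed}, and we may assume $\alpha,\beta>0$.

Let $F(R)$ be the claimed bound with $K$ replaced by $R$. It vanishes on single bidders. In each case we show that
\begin{equation}\label{eq:F}
\delta(P,Q;\B)\le F(R)-F(P)-F(Q).
\end{equation}
Induction on $|R|$ in \eqref{eq:pistar} then gives $\pi^*_R(\B_{-R})\le F(R)$ for all $R\subseteq K$ and all $\B_K$. For $K=L$, inequality \eqref{eq:F} also says that $F$ is admissible.

\emph{Part (ii).} The function $V_R(x_R)+\lambda_R^\top x_R$ is a minimum of $\frac\Gamma2$-Lipschitz functions, so it is $\frac\Gamma2$-Lipschitz. Linear terms cancel in \eqref{eq:mixed}. Pairing the four terms in either of the two ways gives $\delta\le\Gamma\min\{q_P,q_Q\}$. Let $h$ be the binary entropy in bits. By concavity, $h(u)\ge2\min\{u,1-u\}$. Therefore
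\[
F(R)-F(P)-F(Q)=\tfrac\Gamma2\,q_R\,h(q_P/q_R)\ge\Gamma\min\{q_P,q_Q\}.
\]

\emph{Part (iii).} The function $V_R$ is convex, as a partial minimum of a convex function. It also satisfies the midpoint inequality assumed for $V$. To see this, take a minimizer $x_{K\setminus R}$ at the midpoint and use it at both endpoints.

Divide the rectangle $\{(\theta x_P,\theta'x_Q)\mid\theta,\theta'\in[0,1]\}$ into $N\times N'$ equal cells. The right side of \eqref{eq:mixed} is the sum of the same mixed differences over the cells. In one cell, the two corners with a negative sign sum to at least twice the value at the center. The two corners with a positive sign sum to at most twice that value plus $\frac\Lambda4(\alpha/N+\beta/N')^2$. Hence
\[
\delta\le\frac\Lambda4\Big(\alpha^2\frac{N'}N+2\alpha\beta+\beta^2\frac N{N'}\Big).
\]
Letting $N'/N\to\beta/\alpha$ gives $\delta\le\Lambda\alpha\beta\le\Lambda q_Pq_Q=F(R)-F(P)-F(Q)$.

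\emph{Part (iv).} The function $V_R$ is convex and depends only on $\norm{x_R}$. The function $v(u)=V_R\big(\frac u{\alpha+\beta}x_R\big)$ is convex on $[0,\alpha+\beta]$ and finite at both ends. The right side of \eqref{eq:mixed} equals $v(\alpha)+v(\beta)-v(\alpha+\beta)-v(0)$, which is at most $0$.

\emph{Tightness of (i).} Let $K=L$ and $X_l=\{0,1\}$. Let $\Phi$ equal $0$ if all bidders supply, $1$ if none does, and $\infty$ otherwise. Then $\Delta_L=1$. Under zero bids and the schedule $\pi^*$, each single bidder has rent $1$, and $L$ has rent $1+\pi^*_L$. By \eqref{eq:superadd}, $\pi^*_L\ge n-1$.

\emph{Tightness of (ii) and (iii).} Let $K=L$. Take a rooted tree whose leaves are the bidders and whose internal nodes have two children each. Introduce one type of good for each edge. Bidder $l$ may supply any nonnegative amounts of the goods on its path to the root, up to a total of $q_l$. All nonnegative linear bids are allowed.

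For an internal node $\nu$, let $P_\nu$ and $Q_\nu$ be the sets of leaves below its two child edges. Let $a_\nu$ and $a'_\nu$ be the total supplies of the goods on these two edges. Define $\Phi(x)=\Phi_0+\sum_\nu\varphi(a_\nu,a'_\nu)$, where the constant $\Phi_0$ makes $\Phi$ nonnegative and
\[
\varphi(a,a')=
\begin{cases}
-\Gamma\min\{a,a'\}=\frac\Gamma2|a-a'|-\frac\Gamma2(a+a') & \text{for (ii)},\\[2pt]
\frac\Lambda2(a-a')^2-\Lambda q_L(a+a') & \text{for (iii)}.
\end{cases}
\]
Each coordinate of $x$ enters at most one of the totals. So $V=\Phi$ satisfies the hypothesis of (ii) with $\lambda=\frac\Gamma2\mathbf 1$, or that of (iii), respectively. In both cases $\varphi$ is nonincreasing in each argument on $[0,q_L]^2$.

Fix $\nu$ and arbitrary bids outside $P_\nu\cup Q_\nu$. Let the bidders in $P_\nu\cup Q_\nu$ bid zero for the goods on the two child edges of $\nu$. For all other goods, let them bid a price above the Lipschitz constant of $\Phi$. In each of the four problems in \eqref{eq:delta}, they then supply only these two goods. No other bidder can supply these goods, and only the term of $\nu$ depends on them. The rest of the problem thus contributes the same constant to all four values. Writing $P=P_\nu$ and $Q=Q_\nu$, we get
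\[
\delta(P,Q;\B)=\varphi(q_P,0)+\varphi(0,q_Q)-\varphi(q_P,q_Q)-\varphi(0,0)=:\psi_\nu .
\]
Here $\psi_\nu=\Gamma\min\{q_P,q_Q\}$ for (ii), and $\psi_\nu=\Lambda q_Pq_Q$ for (iii).

The outside bids were arbitrary. By induction from the leaves, \eqref{eq:pistar} therefore shows that $\pi^*_{P_\nu\cup Q_\nu}$ is at least the sum of $\psi$ over the internal nodes of the subtree at $\nu$, for all outside bids. At the root this gives $\pi^*_L\ge\sum_\nu\psi_\nu$. For (ii), take a complete tree and $q_l=q$. The sum is $\frac\Gamma2nq\log_2n$. For (iii), any tree gives $\Lambda\sum_{i<j}q_iq_j$. Both values equal the upper bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:frontier}}\label{app:F}

\begin{proof}[Proof of (i)]
\emph{Step 1: the payments are bounded.} Write \eqref{eq:weighted} as $b_G(x)+\hat r_G$. Then $\hat r_G\ge0$, and
\begin{equation}\label{eq:rhat}
\hat r_G=|G|\,J(\hat\B_{-G})-(|G|-w_G)\,J(0_G,\hat\B_{-G})-w_G\,J(\hat\B).
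\end{equation}
Since $b_G(x)\le w_GJ(\hat\B)$, the payment \eqref{eq:weighted} lies in $[0,|G|\Phi(0)]$. Apart from fees, all bidders together thus receive at most $n\Phi(0)$.

\emph{Step 2: splitting and misreporting do not pay.} Fix a cartel $K$ and the messages of the others. Suppose that no member of $K$ names an outsider, and leave fees aside. The groups outside $K$ are then determined by the outsiders' messages. Define
\[
\Psi(x)=\Phi(x)+\sum_{G\subseteq L\setminus K}\frac{b_G(x)}{w_G},\qquad m=\min_{x\in X}\Psi(x),\qquad M=\min_{x\in X,\ x_K=0}\Psi(x),
\]
where the sum runs over those groups.

Let $K$ submit arbitrary bids and form arbitrary groups $P$, and let $x$ be the resulting allocation. We have $J(\hat\B_{-P})\le M$, $J(0_P,\hat\B_{-P})\ge m$ and $J(\hat\B)\ge m$. By \eqref{eq:rhat},
\[
\hat r_P\le|P|(M-m)-w_P\big(J(\hat\B)-m\big).
\]
Put $w_K=\min\{|K|,\rho\}$. Then $\sum_Pw_P\ge w_K$. Also $w_K\ge w_P$ for every $P$, which gives $w_KJ(\hat\B)\ge b_K(x)+w_K\Psi(x)$. So the utility of $K$ is
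\begin{align*}
\sum_P\hat r_P+b_K(x)-c_K(x)&\le|K|(M-m)-w_K\big(J(\hat\B)-m\big)+b_K(x)-c_K(x)\\
&\le|K|(M-m)+w_Km-\big[c_K(x)+w_K\Psi(x)\big]\\
&\le|K|(M-m)+w_Km-\min_{z\in X}\big[c_K(z)+w_K\Psi(z)\big].
\end{align*}
By \eqref{eq:rhat}, the last expression is the value of $\hat r_K$ when $K$ forms one group and bids truthfully.

\emph{Step 3: naming outsiders does not pay.} Fees within $K$ cancel. Let $I$ be the total of the fees that outsiders pay to members of $K$. It does not depend on the messages of $K$. The truthful strategy yields $I+\hat r_K\ge I$. By Step~2, it is optimal among strategies that name no outsider. A strategy that names an outsider costs at least one fee. By Step~1, it yields at most $I-n\Phi(0)+n\Phi(0)=I$. So the truthful strategy is dominant. When all cartels use it, $I=0$ and $U_K=\hat r_K\ge0$.

\emph{Step 4: the guarantee.} If all cartels have at most $s$ members, all weights lie between $1$ and $\min\{\rho,s\}$. Hence
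\[
c_L(x)+\Phi(x)\le\min\{\rho,s\}\,J(\hat\C)\le\min\{\rho,s\}\,J(\C).
\]
If $x_K=0$, then $J(\hat\C_{-K})=J(\hat\C)$. The payment of $K$ is then $(|K|-w_K)\Delta_K(\hat\C_{-K})$, which is at most $\max\{s-\rho,0\}\,J(\C_{-K})$.
\end{proof}

The lower bound uses the two-path instance of Archer and Tardos \cite{archertardos}, with an averaging argument of the kind used for frugality bounds in \cite{ksm}.

\begin{proof}[Proof of (ii)]
Divide the bidders into two teams $P$ and $Q$ of size $s$. Each bidder supplies zero or one unit of its own good, at a cost $c_l\ge0$. Let $\Phi(x)=0$ if the set of suppliers is exactly $P$ or exactly $Q$. Let $\Phi(0)=s$, and $\Phi=\infty$ otherwise. We may assume $\rho<s$. Then one of the teams is hired whenever $J(\C)\le1$.

Fix $N\ge1$ and let $T=\{1/N,2/N,\dots,1\}$. For $i\in P$, $j\in Q$ and $\alpha,\beta\in T\cup\{0\}$, consider the profile in which $c_i=\alpha$, $c_j=\beta$ and all other costs are zero. Suppose that all bidders are independent. Let $\chi_{ij}(\alpha,\beta)$ be $1$ if $P$ is hired and $0$ if $Q$ is hired. Let $u_{ij}(\alpha,\beta)$ be the utility of bidder $i$. This bidder can imitate a higher cost, so
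\[
u_{ij}(\alpha-1/N,\beta)\ge u_{ij}(\alpha,\beta)+\chi_{ij}(\alpha,\beta)/N\qquad\text{for }\alpha\in T.
\]
Together with $u_{ij}(1,\beta)\ge0$, this gives
\begin{equation}\label{eq:single}
u_{ij}(0,\beta)\ge\frac1N\sum_{\alpha\in T}\chi_{ij}(\alpha,\beta).
\end{equation}

Fix $j\in Q$ and $\beta\in T$. The profile with $\alpha=0$ is the same for all $i\in P$. Let $U$ be the utility of $P$ at this profile when $P$ is a cartel and the members of $Q$ are independent. The cartel can imitate independent bidders, so $U\ge\sum_{i\in P}u_{ij}(0,\beta)$.

Now give the cartel $P$ costs with total $\tau>\rho\beta$. The optimal cost is at most $\beta$, so $P$ is not hired. Its utility is therefore at most $\sigma J(\C_{-P})=\sigma\beta$. By sending the message for zero costs, it would obtain at least $U-\tau$. Letting $\tau\downarrow\rho\beta$ gives $U\le(\rho+\sigma)\beta$.

Combine this with \eqref{eq:single}, and sum over $j\in Q$ and $\beta\in T$. Since $\sum_{\beta\in T}\beta=(N+1)/2$,
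\[
\frac1N\sum_{i\in P}\sum_{j\in Q}\sum_{\alpha,\beta\in T}\chi_{ij}(\alpha,\beta)\le s(\rho+\sigma)\frac{N+1}2 .
\]
Exchanging the roles of the teams gives the same bound with $1-\chi_{ij}$ in place of $\chi_{ij}$. Adding the two bounds yields $s^2N\le s(\rho+\sigma)(N+1)$. As $N\to\infty$, we obtain $\rho+\sigma\ge s$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{vickrey} W.~Vickrey, ``Counterspeculation, auctions, and competitive sealed tenders,'' \emph{Journal of Finance}, vol.~16, 1961.

\bibitem{clarke} E.~H. Clarke, ``Multipart pricing of public goods,'' \emph{Public Choice}, vol.~11, 1971.

\bibitem{groves} T.~Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, 1973.

\bibitem{kswk} O.~Karaca, P.~G. Sessa, N.~Walton, and M.~Kamgarpour, ``Designing coalition-proof reverse auctions over continuous goods,'' arXiv:1711.06774, 2017.

\bibitem{daymilgrom} R.~Day and P.~Milgrom, ``Core-selecting package auctions,'' \emph{International Journal of Game Theory}, vol.~36, 2008.

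\bibitem{kk1} O.~Karaca and M.~Kamgarpour, ``Exploiting weak supermodularity for coalition-proof mechanisms,'' arXiv:1803.11030, 2018.

\bibitem{kk2} O.~Karaca and M.~Kamgarpour, ``Core-selecting mechanisms in electricity markets,'' arXiv:1811.09646, 2018.

\bibitem{greenlaffont} J.~Green and J.-J. Laffont, ``On coalition incentive compatibility,'' \emph{Review of Economic Studies}, vol.~46, 1979.

\bibitem{schummer} J.~Schummer, ``Manipulation through bribes,'' \emph{Journal of Economic Theory}, vol.~91, 2000.

\bibitem{goldberghartline} A.~V. Goldberg and J.~D. Hartline, ``Collusion-resistant mechanisms for single-parameter agents,'' in \emph{Proc. SODA}, 2005.

\bibitem{chenmicali} J.~Chen and S.~Micali, ``Collusive dominant-strategy truthfulness,'' \emph{Journal of Economic Theory}, vol.~147, pp.~1300--1312, 2012.

\bibitem{dm} A.~Deckelbaum and S.~Micali, ``Collusion, efficiency, and dominant strategies,'' \emph{Games and Economic Behavior}, vol.~103, pp.~83--93, 2017.

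\bibitem{yokoo} M.~Yokoo, Y.~Sakurai, and S.~Matsubara, ``The effect of false-name bids in combinatorial auctions: New fraud in Internet auctions,'' \emph{Games and Economic Behavior}, vol.~46, 2004.

\bibitem{ausubelmilgrom} L.~M. Ausubel and P.~Milgrom, ``Ascending auctions with package bidding,'' \emph{Frontiers of Theoretical Economics}, vol.~1, 2002.

\bibitem{du} Y.~Du, R.~Sami, and Y.~Shi, ``Path auctions with multiple edge ownership,'' \emph{Theoretical Computer Science}, vol.~411, 2010.

\bibitem{iwasaki} A.~Iwasaki, D.~Kempe, M.~Salek, and M.~Yokoo, ``False-name-proof mechanisms for hiring a team,'' arXiv:1106.2378, 2011.

\bibitem{chekim} Y.-K. Che and J.~Kim, ``Robustly collusion-proof implementation,'' \emph{Econometrica}, vol.~74, 2006.

\bibitem{kudva} S.~Kudva, E.~Dowling, and A.~Aswani, ``Collusion-resistant auction design using side information,'' arXiv:2511.12456, 2025.

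\bibitem{roberts} K.~Roberts, ``The characterization of implementable choice rules,'' in \emph{Aggregation and Revelation of Preferences}, J.-J. Laffont, Ed. North-Holland, 1979.

\bibitem{holmstrom} B.~Holmstr\"om, ``Groves' scheme on restricted domains,'' \emph{Econometrica}, vol.~47, 1979.

\bibitem{archertardos} A.~Archer and \'E.~Tardos, ``Frugal path mechanisms,'' \emph{ACM Transactions on Algorithms}, vol.~3, 2007.

\bibitem{ksm} D.~Kempe, M.~Salek, and C.~Moore, ``Frugal and truthful auctions for vertex covers, flows and cuts,'' in \emph{Proc. FOCS}, 2010.

\end{thebibliography}
\end{document}
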